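Claude

*Autonomous unpublished manuscript*

Running Head: LANGUAGE ACQUISITION WITHOUT INDEPENDENCE

# Language acquisition without independence: When dependencies wash out, and when Gold's problem returns

**Abstract**

Probabilistic accounts of language acquisition escape Gold's negative results by treating sentences as independent samples. Hsu, Chater and Vitányi asked whether stationary ergodic input would do as well. We answer this question for computable learners listening to polynomial-time speakers, and find three regimes. If the maximal correlation between past and future is below 1 at some lag, the generative model can be identified exactly. If the input is ergodic and its strong mixing coefficient is below the largest possible value, 1/4, at some lag, exact identification of the model is impossible in general. A single learner nevertheless identifies the grammar exactly, and settles on a program whose entire output has the speaker's distribution, up to an arbitrarily small chance of failure. It needs no mixing rate. Under ergodicity alone the advantage of probability disappears: an indexed family of languages is identifiable if and only if it is identifiable from Gold's adversarial texts. This holds even for speakers who need only constant expected time per sentence.

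**Introduction**

A child who adopts too generous a grammar will never hear a sentence that contradicts it. Gold (1967) turned this observation into a theorem: no learner identifies all the finite languages and one infinite language from arbitrary presentations of their sentences. Angluin (1980) found the exact obstacle. Each language must have a *tell-tale*, a finite subset that is contained in no smaller language of the class.

The standard reply is that speech is sampled, so that the prolonged absence of a construction is evidence against it (Horning, 1969; Angluin, 1988). Hsu, Chater and Vitányi (2011) gave this reply its most ambitious form, proposing that one algorithm identifies every computable distribution from independent, identically distributed (i.i.d.) samples. That claim proved too strong (Bienvenu, Figueira, Monin & Shen, 2018). It does hold when the possible speakers can be effectively listed (Vitányi & Chater, 2017). A polynomial bound on the speaker's running time supplies such a list without excluding any computably enumerable language. For independent input, then, the original conclusion stands: no knowledge specific to language is needed.

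Real discourse is not independent, as Hsu et al. stressed. They suggested that its dependencies might "wash out", with the ergodic theorem replacing the law of large numbers, and left this as their first open question. Vitányi and Chater (2017) later treated lists of ergodic Markov chains. For general dependent data they showed how to find *some* measure for which the data are typical. But that measure may be a mixture in which the true speaker has tiny weight, and whose other components produce ungrammatical sentences. Overgeneralization, the problem that motivated the theory, is left unresolved.¹

In this paper we determine which of the standard dependence assumptions resolve it. First, we show that grammars can be identified under a very weak mixing condition, with no knowledge of how fast the mixing occurs. Second, we show that exact probabilities require more. Third, we show that with ergodicity alone Angluin's condition is necessary again. We state the results informally in the main text and prove them in the Appendix.

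## Speakers, learners and dependence

A *source* $\mu$ is a stationary distribution on infinite streams of sentences. Its language $L(\mu)$ consists of the sentences with positive probability. The source is *efficient* if a machine with a fair coin can produce its first $n$ sentences in expected time polynomial in $n$. It is *linear-time* if the expected time is $O(n)$.

A learner is an algorithm that hears a single stream and makes a guess after each sentence. It succeeds if, with probability one, its guesses settle on one correct answer. A *grammar* is a program that enumerates a language.

We use two classical measures of dependence between the past and the future that begins $m$ sentences later (Bradley, 2005). The coefficient $\rho(m)$ is the supremum of the correlations between a function of the past and a function of that future. The coefficient $\alpha(m)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over a past event $E$ and a future event $E'$. Always $4\alpha(m)\le\rho(m)\le1$. Thus "$\rho(m)<1$ for some $m$" and "$\alpha(m)<1/4$ for some $m$" ask only that the coefficient is not at its maximum at every lag.

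## When dependencies wash out: Identification without a mixing rate

The *Exact Identification Theorem* (Theorem 1) says that one learner finds an exact program for every efficient source with $\rho(m)<1$ for some $m$. This is the easy regime, and we include it to locate the boundary. Frequencies converge fast enough for the learner to set deadlines in advance, so the method of Cover (1973) and Angluin (1988) applies. Leshem (2026) similarly extends Cover's test to dependent data with linear variance growth; see also Clark (2001) on stochastic language learning.

Once only $\alpha$ is controlled, convergence can be arbitrarily slow, and deadlines cannot be fixed in advance. A construction may be missing for any length of time merely because its topic has not come up. It might seem that absence is then no evidence at all.

Our first main result, the *Grammar Identification Theorem* (Theorem 2), shows otherwise. Fix $0<\varepsilon<1/2$. There is a learner which, on every efficient ergodic source with $\alpha(m)<1/4$ for some $m$, settles on a program whose output distribution is

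$$\nu=(1-\varepsilon)\mu+\varepsilon\nu'$$

for some distribution $\nu'$. From this program it obtains an exactly correct grammar.

The result goes beyond earlier work in three ways. (1) The learner is given no rate, lag or bound on memory. (2) The error $\varepsilon$ is incurred once, for the whole infinite output, and does not accumulate from sentence to sentence. (3) The grammar neither overgeneralizes nor undergeneralizes, and every nonempty computably enumerable language is covered.

The idea is to let each hypothesis set its own deadlines. A stationary hypothesis need not reveal when its frequencies have converged (V'yugin, 1998). But one can always search for a window length at which, according to that hypothesis, two adjacent windows almost always agree. Such searches for local stability are familiar from Avigad, Gerhardy and Towsner (2010). The new step is a zero-one law (Lemma 1). The outcomes of these tests can be read from the past and also from the future. Unless $\alpha$ is maximal, they must therefore be deterministic from some point on. The true hypothesis then fails only finitely many of its own tests.

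## The price of exact probabilities

Can $\varepsilon$ be zero? The *Oracle Theorem* (Theorem 3) says that it cannot, even in a very simple setting. Let the sentences be $a,aa,aaa,\dots$, with probabilities proportional to $1/2,1/4,1/8,\dots$, possibly cut off at some maximum length. These distributions come from probabilistic regular grammars, and independent samples reveal whether there is a cutoff. If the sentences instead form a linear-time, irreducible, aperiodic, reversible Markov chain, no computable learner can always settle the matter.

Such chains satisfy $\beta$-mixing, a condition stronger than $\alpha(m)\to0$ (Bradley, 2005, Theorem 3.2). So the Grammar Identification Theorem applies to them. A learner can acquire a grammar that produces exactly the right sentences, yet be unable to acquire a procedure that rejects the wrong ones. Gold (1967) found a similar gap between generating and testing for primitive recursive texts. In our example the gap is caused by dependence, since it vanishes when the same distributions are sampled independently.

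The theorem also measures the missing computational power. A learner with an oracle $B$ can identify all efficient ergodic sources exactly if and only if $B$ is *high*, as the halting problem is. The same oracles are needed to identify all computable functions or all computable measures (Adleman & Blum, 1991; Barmpalias, Fang & Stephan, 2018). Giving up independence therefore costs as much as giving up every bound on the speaker's running time.²

## Gold's problem returns: Learning from ergodic speakers

Our second main result is the *Collapse Theorem* (Theorem 4). If a learner identifies a class of languages from all linear-time ergodic sources, then every language in the class has a tell-tale, and these tell-tales can be enumerated effectively. An *indexed family* is a sequence of nonempty languages with uniformly decidable membership, such as those given by an effective list of context-free grammars. For these families we obtain an equivalence:

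> *An indexed family is identifiable from efficient stationary ergodic speakers if and only if it is identifiable from arbitrary texts in Gold's sense.*

In particular, the regular languages are not identifiable. Changing the notation for grammars does not help. Nor does asking only for a program that imitates the speaker with probability $1-\varepsilon$, for any fixed $\varepsilon<1$.

Two kinds of earlier negative result are related. Angluin (1988) and Kapur and Bilardi (1996) showed that i.i.d. sampling gives no advantage over text if the distribution is wholly unrestricted. Their obstacle disappears for efficient speakers. Ornstein and Weiss (1990) and Ryabko (2010) used processes that change their apparent character on ever longer time scales to defeat statistical tests. Their obstacle disappears for any countable class of ergodic sources, provided the learner need not be computable. Our result concerns the case these leave open: a computable learner and an efficient speaker.

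The proof borrows the use of many time scales from the latter work, and its overall plan from the locking-sequence argument of Blum and Blum (1975). The difficulty is that an efficient speaker cannot stop to search for input that will make the learner change its mind. Our speaker commits a small amount of probability to every candidate sublanguage at once, and commits more to a candidate only when the previous attempt has worked. The probability tied up in unsuccessful attempts stays bounded. Either the successful attempts add up to a fixed chance of a mind change, again and again, or the sentences used before the last round form a tell-tale.

## Summary and Conclusions

Table 1 collects the results.

*Table 1: What a computable learner can identify from efficient sources.*

| Assumption | Exact model | Model with failure probability $\varepsilon$ | Exact grammar |
|---|---|---|---|
| $\rho(m)<1$ for some $m$; also i.i.d., or $\psi$-, $\phi$- or $\rho$-mixing | Yes | Yes | All languages |
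| Ergodic with $\alpha(m)<1/4$ for some $m$; also $\beta$- or $\alpha$-mixing | No | Yes, for every $\varepsilon>0$ | All languages |
| Ergodic; also mixing in the sense of ergodic theory | No | No, for every $\varepsilon<1$ | Only classes with tell-tales |

The ergodic theorem alone cannot support the probabilistic answer to the logical problem of language acquisition. But for grammars very little needs to be added. It is enough that, at some lag, the past cannot predict evenly balanced future events with accuracy arbitrarily close to certainty.

These results concern settling on a fixed hypothesis, and do not conflict with positive results on prediction (Chater & Vitányi, 2007). They give no bound on the number of sentences required, which was the second question of Hsu et al. Which row of the table describes actual discourse is an empirical matter.

**Footnotes**

1. If a list contains *only* ergodic sources, typicality does single out the truth. Theorem 3 implies that no such effective list contains all the efficient ergodic sources.
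2. Leshem (2026) also derives limits on sequential tests from the complexity of finiteness. There the property being tested is itself hard to compute. Here the property is easily learned from independent samples.

**Reference List**

Adleman, L. & Blum, M. (1991). Inductive inference and unsolvability. *Journal of Symbolic Logic, 56,* 891-900.

Angluin, D. (1980). Inductive inference of formal languages from positive data. *Information and Control, 45,* 117-135.

Angluin, D. (1988). *Identifying languages from stochastic examples.* (Rep. No. YALEU/DCS/RR-614). Yale University.

Avigad, J., Gerhardy, P., & Towsner, H. (2010). Local stability of ergodic averages. *Transactions of the American Mathematical Society, 362,* 261-288.

Barmpalias, G., Fang, N., & Stephan, F. (2018). Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566.

Bienvenu, L., Figueira, S., Monin, B., & Shen, A. (2018). Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences, 95,* 98-108.

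Blum, L. & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control, 28,* 125-155.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys, 2,* 107-144.

Chater, N. & Vitányi, P. (2007). 'Ideal learning' of natural language: Positive results about learning from positive evidence. *Journal of Mathematical Psychology, 51,* 135-163.

Clark, A. (2001). *Unsupervised language acquisition: Theory and practice.* Doctoral thesis, University of Sussex. arXiv:cs/0212024.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Annals of Statistics, 1,* 862-871.

Gold, E. M. (1967). Language identification in the limit. *Information and Control, 10,* 447-474.

Horning, J. J. (1969). *A study of grammatical inference.* Doctoral thesis, Stanford University.

Hsu, A. S., Chater, N., & Vitányi, P. (2011). The probabilistic analysis of language acquisition: Theoretical, computational, and experimental analysis. *Cognition, 120,* 380-390. arXiv:1006.3271.

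Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications, 20,* 135-141.

Kapur, S. & Bilardi, G. (1996). Learning of indexed language families from stochastic input. *Computing: The Australasian Theory Symposium.*

Leshem, A. (2026). Computability limits of sequential hypothesis testing. arXiv:2605.02501.

Martin, D. A. (1966). Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik, 12,* 295-310.

Ornstein, D. & Weiss, B. (1990). How sampling reveals a process. *Annals of Probability, 18,* 905-930.

Ryabko, D. (2010). Discrimination between B-processes is impossible. *Journal of Theoretical Probability, 23,* 565-575.

Vitányi, P. & Chater, N. (2017). Identification of probabilities. *Journal of Mathematical Psychology, 76,* 13-24.

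V'yugin, V. (1998). Ergodic theorems for individual random sequences. *Theoretical Computer Science, 207,* 343-361.

# Appendix: Proofs of the Identification, Oracle and Collapse Theorems

Sentences are coded as positive integers. We write $W_1,W_2,\dots$ for the computably enumerable (c.e.) sets, and a grammar for $L$ is an index $e$ with $W_e=L$. A *passage* is a finite nonempty sequence of sentences. A learner is a total computable function on passages.

For a probability measure $\nu$ on streams $X=X_1X_2\dots$, let $\nu(w)$ be the probability that the stream begins with the passage $w$. Let $T$ be the left shift. A source is a $T$-invariant probability measure, which we extend to all integer times when convenient. The coefficients $\alpha(m)$ and $\rho(m)$, for $m\ge1$, compare $(X_n)_{n\le0}$ with $(X_n)_{n\ge m}$.

Let $A_N(w)$ be the fraction of the positions $1,\dots,N$ at which an occurrence of $w$ begins. By Birkhoff's theorem, under any source $A_N(w)$ converges almost surely and in $L^1$ to a $T$-invariant limit. If $\mu$ is ergodic, almost every stream is *generic* for $\mu$, meaning that $A_N(w)\to\mu(w)$ for all $w$. The sentences that occur are then almost surely exactly those of $L(\mu)$.

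A *program for* $\nu$ is a Turing machine with a fair coin that almost surely prints an infinite stream, with law $\nu$. Running it on longer and longer coin sequences approximates the law of the first $n$ sentences in total variation, with known error. So the probability of a decidable property of the first $n$ sentences is computable from the program. Strict inequalities involving such probabilities are semidecidable.

DEFINITION 1 *A list is a computable sequence of machines $M_1,M_2,\dots$ together with a c.e. set of invalid indices, such that each valid $M_i$ is a program for some measure $\nu_i$. A source is listed if it equals $\nu_i$ for some valid $i$.*

This includes the c.e. and co-c.e. sets of programs of Vitányi and Chater (2017). To list all efficient sources, take all pairs of a machine and a positive integer $c$. Call a pair invalid if, for some $n$, the expected time to print $n$ sentences exceeds $cn^c$. This is semidecidable, because the expected time can be computably approximated from below. Failure of stationarity is semidecidable for programs, so we may assume that every valid $\nu_i$ is stationary. We cannot assume that it is ergodic.

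Both positive results use Gold's identification by enumeration. The *candidates* are the pairs $(i,K)$ of positive integers, in a fixed effective order. Each has a refutation condition that is semidecidable from the stream and includes the invalidity of $i$. At time $n$ the learner runs the first $n$ refutation procedures for $n$ steps on the available data. It outputs $M_i$ for the first surviving candidate, or a default if there is none. If some candidate is never refuted, the learner settles on the first such candidate. Auxiliary searches may diverge for invalid $i$. This is harmless, since they run in parallel with the test for invalidity.

THEOREM 1 (EXACT IDENTIFICATION THEOREM) *For every list there is a learner that, on each listed source $\mu$ with $\rho(m)<1$ for some $m$, almost surely converges to a program for $\mu$.*

PROOF. Let $w_1,w_2,\dots$ be a computable sequence in which every passage appears infinitely often and $|w_k|\le k$. Put $D(k)=2^k$. Refute $(i,K)$ if $i$ is invalid or if $|A_{D(k)}(w_k)-\nu_i(w_k)|>1/k$ for some $k\ge K$. It suffices to show that, almost surely,

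$$|A_{D(k)}(w_k)-\mu(w_k)|\le 1/k\quad\text{for all large }k.\tag{1}$$

For then some candidate with $\nu_i=\mu$ is never refuted. Moreover, any candidate that is never refuted has $|\nu_i(w_k)-\mu(w_k)|\le2/k$ for large $k$, and so has $\nu_i=\mu$.

We use the usual doubling argument (cf. Ibragimov, 1975). Fix $w$ and put $S_n=n(A_n(w)-\mu(w))$ and $g=m+|w|$. The sum $S_{2n}$ differs from $S_n+S_n\circ T^{n+g}$ by at most $g$. These last two terms have mean zero and correlation at most $\rho(m)$. Hence

$$\|S_{2n}\|_2\le\gamma\|S_n\|_2+g,\qquad \gamma=\sqrt{2+2\rho(m)}\in[\sqrt2,2).$$

It follows that $\|S_{2^k}\|_2\le(1+3g)\gamma^k$. By Chebyshev's inequality, the $k$th inequality in (1) fails with probability at most $k^2(1+3m+3k)^2(\gamma/2)^{2k}$. These bounds are summable, and the Borel-Cantelli lemma gives (1). ●

LEMMA 1 *Let $\mu$ be ergodic with $\alpha(m)<1/4$. For each $k$, let $Y_k$ be a $\{0,1\}$-valued function of $X_1,\dots,X_{n_k}$ such that*

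$$\mu(Y_k\circ T\ne Y_k)+\mu(Y_k\circ T^{n_k}\ne Y_k)<2^{-k}.\tag{2}$$

*Then there is a fixed sequence of bits $(y_k)$ such that, almost surely, $Y_k=y_k$ for all large $k$.*

PROOF. Choose $K$ so large that $\delta=m2^{1-K}$ satisfies $2\delta+\delta^2<1/4-\alpha(m)$. Consider the three random sequences

$$Y=(Y_k)_{k\ge K},\qquad Y^-=(Y_k\circ T^{-n_k})_{k\ge K},\qquad Y^+=(Y_k\circ T^m)_{k\ge K}.$$

The sequence $Y^-$ depends only on times $n\le0$, and $Y^+$ only on times $n>m$. By stationarity,

$$\mu(Y_k\circ T^{-n_k}\ne Y_k)=\mu(Y_k\circ T^{n_k}\ne Y_k),\qquad \mu(Y_k\circ T^m\ne Y_k)\le m\,\mu(Y_k\circ T\ne Y_k).$$

Summing (2), the three sequences coincide outside an event of probability at most $\delta$.

Suppose the law of $Y$ has no point mass. Then there is a Borel set $S$ with $\mu(Y\in S)=1/2$. The events $\{Y^-\in S\}$ and $\{Y^+\in S\}$ give

$$\alpha(m)\ge(\tfrac12-\delta)-(\tfrac12+\delta)^2=\tfrac14-2\delta-\delta^2,$$

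contrary to the choice of $K$. So $Y$ equals some fixed sequence $(y_k)$ with positive probability.

The event that $Y_k=y_k$ for all large $k$ thus has positive probability. By (2) and Borel-Cantelli, almost surely $Y_k\circ T=Y_k$ for all large $k$. The event is therefore $T$-invariant up to a null set, and by ergodicity it has probability one. ●

THEOREM 2 (GRAMMAR IDENTIFICATION THEOREM) *For every list and every rational $\varepsilon\in(0,1/2)$ there is a learner with the following property. On each listed ergodic source $\mu$ with $\alpha(m)<1/4$ for some $m$, it almost surely converges to a program for a source $\nu\ge(1-\varepsilon)\mu$. A grammar for $L(\mu)$ can be computed from any such program.*

PROOF. *The tests.* Fix a computable sequence of triples $(w_k,a_k,b_k)$ in which every passage, with every pair of rationals $a<b$, appears infinitely often. Given $i$ and $k$, search for an integer $N\ge k$ and a rational $c\in(a_k,b_k)$ such that

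$$Y_k=\mathbf 1[A_N(w_k)>c],\qquad n_k=N+|w_k|$$

satisfy (2) with $\nu_i$ in place of $\mu$. Use the first pair for which this is verified.

The search ends whenever $i$ is valid. Indeed, let $Z=\lim_N A_N(w_k)$, and choose a rational $c\in(a_k,b_k)$ with $\nu_i(Z=c)<2^{-k-2}$. For large $N$, the bit $Y_k$ differs from the invariant bit $\mathbf 1[Z>c]$ with probability less than $2^{-k-2}$. So it differs from any given shift of itself with probability less than $2^{-k-1}$.

Next search for a bit $\hat y_k$ with $\nu_i(Y_k=\hat y_k)>1/3$. Both $Y_k$ and $\hat y_k$ depend on $i$. Put

$$E_{i,K}=\{X:\ Y_k(X)=\hat y_k\text{ for all }k\ge K\}.$$

Refute $(i,K)$ if $i$ is invalid, if $\nu_i(E_{i,K})<1-\varepsilon$, or if the observed stream is outside $E_{i,K}$. Each of the last two conditions, when true, is witnessed by finitely many $k$. So refutation is semidecidable.

*Some candidate survives.* Take a valid $i$ with $\nu_i=\mu$, and let $(y_k)$ be given by Lemma 1. Since $\mu(Y_k=y_k)\to1$, we have $\hat y_k=y_k$ for large $k$. The sets $E_{i,K}$ therefore increase with $K$ to a set of $\mu$-probability one. Almost surely, $(i,K)$ is never refuted when $K$ is large enough.

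*Every survivor is correct.* Almost surely the observed stream $X$ is generic for $\mu$. Suppose this is so and $(i,K)$ is never refuted. Write $\nu=\nu_i$.

Let $X'\in E_{i,K}$ be a stream in which every passage has a limiting frequency. Suppose that for some $w$ this frequency differs from $\mu(w)$. Choose rationals $a<b$ strictly between the two numbers. Infinitely many tests use the triple $(w,a,b)$, and their window lengths tend to infinity. All sufficiently late ones take different values on $X$ and $X'$. This is impossible, since both streams lie in $E_{i,K}$. Thus $X'$ is generic for $\mu$.

By Birkhoff's theorem for $\nu$, the set $\Gamma$ of $\mu$-generic streams satisfies $\nu(\Gamma)\ge\nu(E_{i,K})\ge1-\varepsilon$. Since $\Gamma$ is invariant and $\nu$ is stationary,

$$\nu(\Gamma\cap\{X\text{ begins with }w\})=\int_\Gamma A_N(w)\,d\nu\ \longrightarrow\ \nu(\Gamma)\mu(w).$$

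Hence the restriction of $\nu$ to $\Gamma$ is $\nu(\Gamma)\mu$, and $\nu\ge(1-\varepsilon)\mu$.

*The grammar.* A sentence of $L(\mu)$ occurs somewhere in the stream with $\nu$-probability at least $1-\varepsilon$. Any other sentence occurs with $\nu$-probability at most $\varepsilon$. Therefore

$$L(\mu)=\{x:\ \nu(x\text{ occurs among }X_1,\dots,X_n)>1/2\text{ for some }n\},$$

and this set can be enumerated from the program for $\nu$. ●

From now on $G$ denotes a random integer with $P(G=t)=2^{-t}$ for $t\ge1$. A computation that takes time polynomial in $G$ has finite expected cost. Let $\lambda_\infty$ be the law of $G$, and let $\lambda_r$ be that law conditioned on $\{1,\dots,r\}$. Let $\mathcal M$ be the class of linear-time sources that are irreducible, aperiodic, reversible Markov chains with marginal $\lambda_r$ for some $4\le r\le\infty$.

Write $B'$ for the halting problem relative to $B$. The oracle $B$ is *high* if $B'$ computes $\emptyset''$. We use two standard facts. The set $\{e:W_e\text{ is finite}\}$ has the same Turing degree as $\emptyset''$. And $B$ is high if and only if it computes a function that eventually exceeds each total computable function (Martin, 1966).

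THEOREM 3 (ORACLE THEOREM) *For an oracle $B$ the following are equivalent. In particular, (b), (c) and (d) all fail for computable learners.*

*(a) $B$ is high.*

*(b) Some $B$-computable learner almost surely converges to a program for $\mu$, on every efficient ergodic source $\mu$.*

*(c) Some $B$-computable learner almost surely converges to an algorithm computing the real number $\mu(X_1=1)$, on every $\mu\in\mathcal M$.*

*(d) Some $B$-computable learner almost surely converges to a decision procedure for $L(\mu)$, on every $\mu\in\mathcal M$.*

PROOF. *(a) implies (b).* Use the learner of Theorem 1, with $D$ a positive $B$-computable function that eventually exceeds each computable function. If $\mu$ is efficient and ergodic, a search yields a computable function $N(k)$ with $\|A_{N(k)}(w_k)-\mu(w_k)\|_1<2^{-k}$. Cutting a long window into blocks of length $N(k)$ and a remainder gives

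$$\|A_{D(k)}(w_k)-\mu(w_k)\|_1\le2^{-k}+N(k)/D(k)\le2^{1-k}$$

for large $k$. Markov's inequality and Borel-Cantelli give (1).

*(b) implies (c).* The members of $\mathcal M$ are efficient and ergodic, and probabilities are computable from programs.

*(c) implies (d).* The numbers $\lambda_r(1)$ decrease strictly to $\lambda_\infty(1)=1/2$. At time $n$, run the currently guessed algorithm for $n$ steps, asking for increasing precision. If its approximations single out a finite $r$, guess $\{1,\dots,r\}$. Otherwise guess the set of all positive integers.

*(d) implies (a).* Let $r_e(t)$ be 4 plus the number of elements enumerated into $W_e$ within $t$ steps, and let $r_e=\sup_t r_e(t)$. Define a Markov chain as follows. In state $j$, draw a fresh $G$. If $j\le r_e(G)$, draw the next state from $\lambda_{r_e(G)}$. Otherwise stay at $j$.

For each value of $G$ this transition rule is reversible with respect to $\lambda_\infty$, so the chain is too. The set $\{j:j\le r_e\}$ is closed, and all transitions within it have positive probability.

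Let $\nu_e$ be the chain started from $\lambda_\infty$, and $\mu_e$ the chain started from $\lambda_{r_e}$. With rejection sampling each step has bounded expected cost, so $\mu_e\in\mathcal M$. A program for $\nu_e$ can be computed from $e$. Also $\nu_e\ge\frac{15}{16}\mu_e$, and $\nu_e=\mu_e$ when $W_e$ is infinite.

The learner in (d) thus converges with $\nu_e$-probability at least $15/16$. The $\nu_e$-probability that it changes its guess after time $n$ is $B$-computably approximable from below. So $B'$ can find an $n$ for which this probability is at most $1/8$.

Let $q$ be the $\nu_e$-probability that the procedure guessed at time $n$ rejects some positive integer. This too is $B$-computably approximable from below, so $B'$ decides whether $q>1/2$. If $W_e$ is infinite, correct procedures reject nothing, and $q\le1/8$. If $W_e$ is finite, then $q\ge15/16-1/8>1/2$. Hence $B'$ decides whether $W_e$ is finite. ●

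For the last theorem we need a supply of efficient sources. A *B-process* is a stationary coding of a two-sided i.i.d. sequence. Every B-process is mixing in the sense of ergodic theory, and hence ergodic. We write $\langle\cdot,\cdot\rangle$ for the usual quadratic pairing function.

DEFINITION 2 *A script consists of a finite or infinite sequence of integers $1=t_0<t_1<\cdots$ and functions $f_1,f_2,\dots$ from $[0,1)$ to sentences. The integers in $[t_k,t_{k+1})$ form stage $k$; if the sequence is finite, the last stage is unbounded. We require that:*

- *$f_t(u)$ depends only on the first $t+1$ binary digits of $u$;*
- *$f_t(u)$ and the stage containing $t$ are computable in time polynomial in $t$;*
- *if there is a last stage, each $f_t$ in that stage is a constant function.*

The *speaker* of a script starts with independent uniform variables $U_0,U_1,\dots$ in $[0,1)$. These can be thought of as topics that persist over longer and longer spans. To produce a sentence, the speaker draws a fresh $G$, finds the stage $k$ containing it, redraws $U_0,\dots,U_{k-1}$, and says $f_G(U_k)$.

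LEMMA 2 *The speaker of a script is a linear-time B-process. Its language is the set of all values of the functions $f_t$.*

PROOF. Take independent copies $G_n$ of $G$ and independent uniform variables $V_{k,n}$, for all integers $n$. For each stage $k$ that is not last, let $U_k(n)=V_{k,n'}$, where $n'\le n$ is the latest time with $G_{n'}\ge t_{k+1}$. Such a time exists almost surely. The topic of a last stage does not affect the output.

Putting $X_n=f_{G_n}(U_k(n))$, with $k$ the stage of $G_n$, defines a stationary coding. Given all the $G_n$, the topics at time 0 are independent, uniform, and independent of the variables $V_{k,n}$ with $n>0$. So $X_1X_2\dots$ has the speaker's law. Each value of $f_t$ is taken on an interval of positive length, which gives the claim about the language.

To implement the speaker, draw digits only when needed, and store digit $b$ of $U_k$ in cell $\langle k,b\rangle$. When $G=t$, every digit that must be read or erased has $k,b\le t+1$. So the sentence takes time polynomial in $t$, and has bounded expected cost. ●

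We will use the following bound. For $t\ge10$,

$$P(G_n\ge t\text{ for some }1\le n\le t)\le t2^{1-t}\le1/32.\tag{3}$$

A *tell-tale* for $L$ in a class $\mathcal L$ is a finite $F\subseteq L$ such that no $L'\in\mathcal L$ has $F\subseteq L'\subsetneq L$. A *text* for $L$ is any stream whose set of sentences is $L$. Angluin (1980) proved that an indexed family is identifiable from all texts by a computable learner if and only if some algorithm, given an index, enumerates a tell-tale for the corresponding language.

THEOREM 4 (COLLAPSE THEOREM) *Let $\mathcal L$ be a class of nonempty c.e. languages. Interpret guesses in any way such that each guess denotes at most $d$ languages. Suppose a learner almost surely converges to a guess denoting $L(\mu)$, on every linear-time B-process $\mu$ with $L(\mu)\in\mathcal L$. Then there is an algorithm which, given a grammar for any $L\in\mathcal L$, enumerates a finite $F\subseteq L$ such that fewer than $2d$ languages $L'\in\mathcal L$ satisfy $F\subseteq L'\subseteq L$. Consequently:*

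*(a) For $d=1$, the set $F$ is a tell-tale for $L$.*

*(b) An indexed family is identifiable from all efficient ergodic sources for its languages if and only if it is identifiable from all texts.*

*(c) For no $\varepsilon<1$ is there a learner that, on every linear-time B-process $\mu$, almost surely converges to a program for some $\nu\ge(1-\varepsilon)\mu$.*

PROOF. Let $L=W_e\in\mathcal L$, and let $x_*$ be the first sentence enumerated into it. Define $g_j(t)=x$ if $t=\langle x,h\rangle$ and $x$ enters both $W_j$ and $W_e$ within $h$ steps. Otherwise put $g_j(t)=x_*$. Then $g_j(t)$ is computable in time polynomial in $j+t$. It takes each value in $W_j\cap L$ infinitely often, and no other value except $x_*$.

*The construction.* Put $t_1=10$ and $f_t\equiv x_*$ for $t<10$. Stage $k\ge1$ begins at step $t_k$, where we put $f_{t_k}\equiv g_e(k)$. Let $F_k$ be the finite set of all values of $f_1,\dots,f_{t_k}$. The algorithm enumerates $F_k$ at this step.

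During the stage we conduct *trials*. A trial for the index $j$ occupies a half-open interval $I\subseteq[0,1)$ of length $2^{-j-1}$, and is first *open* and possibly later *closed*. Each stage begins with no trials, and all of $[0,1)$ unoccupied.

When a trial $I$ for $j$ is opened at step $\tau$, we associate a source $\mu_I$ with it. This is the speaker of the script that has stage boundaries $t_0,\dots,t_k$ only, and whose functions are:

- the functions $f_t$ already defined, for $t\le t_k$;
- the constant $x_*$, for $t_k<t<\tau$;
- the constant $g_j(t)$, for $t\ge\tau$.

By Lemma 2, $\mu_I$ is a linear-time B-process with

$$L(\mu_I)=F_k\cup(W_j\cap L).\tag{4}$$

A program for $\mu_I$ can be written down at step $\tau$, since it does not depend on the rest of the construction. The *search* for this trial is a fixed semidecision procedure that looks for an $n>t_k$ with

$$\mu_I(\text{the learner changes its guess between times }t_k\text{ and }n)>1/4.\tag{5}$$

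At each step $t>t_k$ of stage $k$, do the following.

1. For each $j\le t$ without an open trial, open one on the leftmost unoccupied interval of length $2^{-j-1}$.
2. Put $f_t(u)=g_j(t)$ if $u$ lies in a trial for $j$, open or closed. Put $f_t(u)=x_*$ if $u$ is unoccupied.
3. Run the search of each open trial for $t$ steps. If it returns an $n\le t$, close the trial. Its interval stays occupied.
4. If the closed trials have total length at least $1/4$, end the stage and put $t_{k+1}=t+1$.

There is always room in instruction 1. The closed trials have total length less than $1/4$, and the open ones at most $\sum_{j\ge1}2^{-j-1}=1/2$.

By step $t$ at most $t^2$ trials have been opened, and their endpoints are multiples of $2^{-t-1}$. The tables describing $f_1,\dots,f_t$, and the programs for the trials, thus have size polynomial in $t$. Since searches are cut off after $t$ steps, the construction up to step $t$ takes time polynomial in $t$, however slow the learner is.

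*There is a last stage.* Suppose every stage ends. Then the construction defines a script. Let $\mu$ be its speaker. All values of the $f_t$ lie in $L$, and the values $g_e(k)$ exhaust $L$. So $\mu$ is a linear-time B-process with language $L$.

Let $R_k$ be the event that the learner changes its guess between times $t_k$ and $t_{k+1}$. For each trial $I$ closed in stage $k$, (5) gives $\mu_I(R_k)>1/4$.

Condition the speaker of $\mu$ on its initial topic $U_k$ lying in $I$. Run it alongside the speaker of $\mu_I$, using the same draws of $G$ and of the lower topics. Until some $G\ge t_{k+1}$ is drawn, $U_k$ stays in $I$ and the two speakers say the same sentences. By (3), the conditional probability of $R_k$ is at least $1/4-1/32$.

The closed trials are disjoint and have total length at least $1/4$. Hence $\mu(R_k)\ge7/128$ for every $k\ge1$. With probability at least $7/128$, infinitely many $R_k$ occur. This contradicts the almost sure convergence of the learner on $\mu$.

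*The last stage supplies $F$.* Let $k$ be the last stage. The algorithm enumerates exactly the finite set $F=F_k\subseteq L$.

For each $j$, only finitely many trials for $j$ close in this stage, since otherwise the stage would end. So some trial $I_j$ for $j$ stays open forever, and (5) fails for it at every $n$. Under $\mu_{I_j}$, the guess at time $t_k$ is therefore final with probability at least $3/4$.

Let $L'=W_j\in\mathcal L$ satisfy $F\subseteq L'\subseteq L$. By (4), the language of $\mu_{I_j}$ is $L'$, so the learner succeeds on this source. Thus its guess at time $t_k$ denotes $L'$ with $\mu_{I_j}$-probability at least $3/4$.

With the same random draws, the speakers of $\mu_{I_j}$ and $\mu_{I_e}$ agree until some $G>t_k$ is drawn. By (3),

$$\mu_{I_e}(\text{the guess at time }t_k\text{ denotes }L')\ge\tfrac34-\tfrac1{32}>\tfrac12.$$

The measure on the left does not depend on $L'$. Each guess denotes at most $d$ languages, so the sum of these probabilities over all such $L'$ is at most $d$. There are therefore fewer than $2d$ of them.

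*The consequences.* For $d=1$, the only such language is $L$ itself, which proves (a).

An index in an indexed family can be converted into a grammar. So (a) and Angluin's theorem give the forward direction of (b). The reverse direction holds because an ergodic stream is almost surely a text for its language.

For (c), let a program for $\nu$ denote each language whose texts have $\nu$-probability at least $1-\varepsilon$. There are at most $d=\lfloor1/(1-\varepsilon)\rfloor$ such languages, and $L(\mu)$ is among them if $\mu$ is ergodic and $\nu\ge(1-\varepsilon)\mu$. A learner as in (c) would thus satisfy the hypothesis of the theorem for the class of all nonempty c.e. languages. But infinitely many members of that class lie between any finite set and the set of all sentences. ●
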